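# A Capacity Law for the Adversarial Cost of Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust optimization raises the prediction loss on natural data. For a fixed regular model, the adversarial influence function shows that this cost is quadratic in the attack size $\varepsilon$, but it does not describe models whose capacity grows. We determine the order of the cost jointly in attack size and capacity, up to the class of all measurable predictors, for smooth noisy periodic data in general position. The result covers every attack norm, every dimension and every Wasserstein order. For pointwise attacks and for orders above one, the cost is an explicit integral measuring the instability of the best first-order attack. For $\ell_\infty$ attacks and Fourier degree $n$, it is of order $\min\{n\varepsilon^2,\varepsilon^{5/3}\}$. For order one in dimension $m$, it is of order $\min\{n^{m+2}\varepsilon^2,\varepsilon^{(m+6)/(m+4)}\}$. In particular, once a model contains the Bayes predictor, extra capacity cannot lower the order of the cost, and it can raise the cost by an unbounded factor.

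## 1 Introduction

Adversarial training [17] replaces the natural risk $R_0(f)=\mathbb E\,l(f(x),y)$ by

$$R_\varepsilon(f)=\mathbb E\sup_{\|\delta\|\le\varepsilon}l(f(x+\delta),y).$$

Its minimizer over a model $\mathcal M$ pays an excess natural risk $\mathcal S_\varepsilon(\mathcal M)$. Deng, Dwork, Wang and Zhang [6] call this the *model sensitivity*, or *adversarial cost*. They approximate it through the derivative of the optimizer at $\varepsilon=0$, the adversarial influence function (AIF). They then ask how the cost depends on capacity, motivated by reports that it first rises and then falls.

A derivative at zero cannot settle this question, because the range of $\varepsilon$ in which it is accurate may shrink as the model grows. We give estimates that are uniform in both quantities.

Let $\mathcal M_n$ consist of the Bayes predictor plus all trigonometric polynomials of degree at most $n$. Let $\mathcal M_\infty$ contain every predictor. Write $\omega(g,s)$ for the diameter of the set of best first-order attacks against gradients within distance $s$ of $g$. Our main result is that, in general position,

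$$\mathcal S_\varepsilon(\mathcal M_n)\asymp\int_{|g|\le1}\Big(\varepsilon+\sup_{1/n\le s\le1}\min\Big\{s^2,\frac{\varepsilon\,\omega(g,s)}s\Big\}\Big)^2dg. \tag{1}$$

The attack norm is arbitrary. The data and the loss enter only through the constants. Three consequences follow.

- Up to constants, the cost is nondecreasing in capacity, and it saturates by $n=\varepsilon^{-1/2}$.
- It stays quadratic at all capacities exactly when the best attack, as a function of the gradient, belongs to $H^1_{\rm loc}$.
- No norm is worse in order than $\ell_\infty$.

Formula (1) also holds for Wasserstein attacks of every order $u>1$. Order one follows a different law, whose exponent tends to $1$ as the dimension grows.

Section 2 fixes the setting, and Section 3 defines the cost. Section 4 identifies the AIF at finite and infinite capacity. Section 5 states the capacity law and evaluates it for common norms. Section 6 treats order one. All proofs are in the appendix.

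### 1.1 Related work

**Sensitivity of robust optimization.** After [6], the closest work is that of Bartl, Drapeau, Obłój and Wiesel [1], who differentiate finite-dimensional Wasserstein-robust optimizers. The first-order equivalence between robustness and a gradient or Lipschitz penalty is developed in [8, 19], and it guides our proofs. That equivalence concerns a term of order $\varepsilon$, whereas the cost is $o(\varepsilon)$.

**Capacity and accuracy.** Nakkiran [21] gives examples in which a richer model removes the conflict between robustness and accuracy. Trade-offs have been computed for linear and random-feature models [12, 14, 18].

For unrestricted binary classifiers, Morris, Murray and Stinson [20] prove that robust classifiers lie within Hausdorff distance $O(\sqrt\varepsilon)$ of the Bayes classifier. Their bound improves to $O(\varepsilon)$ when the Bayes boundary is regular for the attack norm.

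For shallow networks and $\beta$-Hölder regression with $\beta\ge1$, Peng [22] bounds the attack's contribution to the squared estimation error by $O(\varepsilon)$. He also proves a lower bound of order $\varepsilon^{2\beta/(\beta+1)}$, using a regression function that changes with $\varepsilon$. Our upper and lower bounds match for a fixed distribution, at every capacity.

**Total variation.** The link between adversarial training, total variation and curvature is due to [2, 9]. In total variation denoising, convergence rates are tied to source conditions on curvature [4, 5], and crystalline norms create flat facets [16]. The limit of the nonlocal adversarial perimeter is identified in [3]. These ideas underlie Theorem 4.1(b). We also borrow three classical tools: slowly varying scales [13], Glaeser's inequality [11], and the covering proof of the maximal theorem [23].

## 2 Setup and Notation

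Inputs lie in $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, with $m\ge1$, and labels lie in a compact interval $\mathcal Y$. A *predictor* is a Borel map from $\mathbb T^m$ to a compact interval $\Theta$. The loss $l(t,y)$ belongs to $C^3(\Theta\times\mathcal Y)$ and satisfies $l_{tt}>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p(\mathbb T^m)$ norm.

The attack norm $\|\cdot\|$ has unit ball $K$ and dual norm $\varphi$. Fix $u\in[1,\infty]$. An *attack* is a random vector $z$, arbitrarily coupled with $(x,y)$, such that $\mathbb E\|z\|^u\le1$. For $u=\infty$ the condition is $z\in K$. Set

$$R_\varepsilon(f)=\sup_z\ \mathbb E\,l(f(x+\varepsilon z),y).$$

Thus $u=\infty$ is ordinary adversarial training, and $u<\infty$ is Wasserstein robust optimization with fixed labels.

We use the following assumptions.

**(A1)** There is an auxiliary variable $e$ such that $y=Y(x,e)$ and $(x,e)$ has density $\rho\ge c>0$ with respect to $dx\otimes\nu$, for a probability measure $\nu$. The functions $\rho(\cdot,e)$ and $Y(\cdot,e)$ are bounded in $C^2$, uniformly in $e$.

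**(A2)** The Bayes predictor $f_0$ is smooth and takes values in the interior of $\Theta$. The residual $\eta(x,e)=l_t(f_0(x),Y(x,e))$ never vanishes, and $|\nabla_x\eta|\le C|\eta|$.

**(A3)** The matrix $\nabla^2f_0$ is invertible almost everywhere and at every critical point of $f_0$.

Assumptions (A1) and (A2) cover logistic classification with smooth positive class densities, taking $e=y$. They also cover least squares with $y=f_0(x)+\sigma(x)e$, where $\sigma$ and the input density are smooth and positive, and $e$ is bounded, centered, nonzero and independent of $x$. By Sard's theorem and analyticity, (A3) holds for almost every trigonometric polynomial of a given positive degree.

For $u>1$, let $\tau=u/(u-1)\in[1,\infty)$ and define

$$\Phi=\frac{\varphi^\tau}{\tau},\qquad \lambda=\big(\mathbb E|\eta|^\tau\varphi(\nabla f_0)^\tau\big)^{1/\tau},\qquad \zeta=\operatorname{sgn}(\eta)\,|\eta/\lambda|^{\tau-1}.$$

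By (A3), the law of $\nabla f_0(x)$ is absolutely continuous. Hence $\xi_0=\nabla\Phi(\nabla f_0)$ is defined almost everywhere. The best first-order attack on $f_0$ is $z_0=\zeta\xi_0$. For pointwise $\ell_\infty$ attacks, it is the gradient sign attack.

## 3 Model Sensitivity

Let $S(f)=R_0(f)-R_0(f_0)$. Fix a positive tolerance $\delta(\varepsilon)=o(\varepsilon^2)$.

**Definition 3.1 (adversarial cost).** Let $\mathcal M$ be a set of predictors containing $f_0$. A *robust optimizer* is any $f_\varepsilon\in\mathcal M$ with $R_\varepsilon(f_\varepsilon)\le\inf_{\mathcal M}R_\varepsilon+\delta(\varepsilon)$. Its cost is $\mathcal S_\varepsilon(\mathcal M)=S(f_\varepsilon)$.

All our statements hold for every robust optimizer.

Let $\mathcal T_n$ be the space of trigonometric polynomials of degree at most $n$ in each variable. Let $\mathcal M_n$ be the set of predictors in $f_0+\mathcal T_n$, and let $\mathcal M_\infty$ be the set of all predictors. Including $f_0$ separates the effect of capacity from approximation error. If $f_0\in\mathcal T_n$, then $\mathcal M_n$ is the usual model with $(2n+1)^m$ Fourier features.

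## 4 Adversarial Influence Function

For $u>1$ and smooth $p$, define

$$H(x)=\int l_{tt}(f_0(x),Y(x,e))\,\rho(x,e)\,d\nu(e),\qquad
\kappa(p)=-\mathbb E\big[\eta\,z_0\cdot\nabla p+l_{tt}(f_0,y)\,(z_0\cdot\nabla f_0)\,p\big].$$

The distribution $\kappa$ does not depend on the model, and it determines the AIF of every linear model containing $f_0$.

**Theorem 4.1.** *Assume (A1)–(A3) and $u>1$.*

*(a) Let $V$ be a finite-dimensional space of smooth functions. Robust optimizers in $f_0+V$ satisfy*

$$\frac{f_\varepsilon-f_0}\varepsilon\to\mathcal I(V):=\arg\max_{p\in V}\Big\{\kappa(p)-\frac12\int Hp^2\Big\},\qquad
\frac{S(f_\varepsilon)}{\varepsilon^2}\to s(V):=\frac12\int H\,\mathcal I(V)^2.$$

*If $V\subset V'$, then $s(V')=s(V)+\frac12\int H\big(\mathcal I(V')-\mathcal I(V)\big)^2$.*

*(b) Suppose $\xi_0\in H^1(\mathbb T^m)$. Then $\kappa\in L^2$. If $n_\varepsilon\to\infty$ at any rate, with $n_\varepsilon=\infty$ allowed, robust optimizers in $\mathcal M_{n_\varepsilon}$ satisfy*

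$$\frac{f_\varepsilon-f_0}\varepsilon\to\frac\kappa H\quad\text{in }L^2,\qquad \frac{S(f_\varepsilon)}{\varepsilon^2}\to\frac12\int\frac{\kappa^2}H.$$

Part (a) is the population formula of [1, 6], written as a projection.

Part (b) applies to Euclidean attacks when $m\ge3$. For example, take least squares, uniform inputs, independent symmetric noise and $u=\infty$. The AIF is then $\mathbb E|\eta|\cdot\operatorname{div}(\nabla f_0/|\nabla f_0|)$, a multiple of the mean curvature of the level sets of $f_0$.

For $\ell_\infty$ attacks, $\xi_0$ jumps across hypersurfaces and part (b) does not apply. The next section needs no regularity of $\xi_0$.

## 5 Model Capacity and Model Sensitivity

### 5.1 The capacity law

For $u>1$, define

$$\omega(g,s)=\operatorname{diam}\bigcup_{|g'-g|\le s}\partial\Phi(g'),\qquad
h_{\varepsilon,n}(g)=\varepsilon+\sup_{1/n\le s\le1}\min\Big\{s^2,\frac{\varepsilon\,\omega(g,s)}s\Big\}.$$

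When $n=\infty$, the supremum is over $0<s\le1$.

To interpret $h$, consider adding a bump of width $s$ at a point where $\nabla f_0=g$. The model can represent it if $s\gtrsim1/n$. The gain in robustness pays for a height of about $\varepsilon\omega/s$. A height above $s^2$ moves the gradient out of the ball where that gain is available.

Put

$$\Psi(\varepsilon,n)=\int_{|g|\le1}h_{\varepsilon,n}(g)^2\,dg,\qquad
\widetilde\Psi(\varepsilon,n)=\int_{\mathbb T^m}h_{\varepsilon,n}(\nabla f_0(x))^2\,dx.$$

The ratio $\widetilde\Psi/\Psi$ is large only if the gradients of $f_0$ concentrate where the attack is unstable. By *general position* we mean that this ratio is bounded.

**Theorem 5.1 (capacity law).** *Assume (A1)–(A3), let $1<u\le\infty$, and let the attack norm be arbitrary.*

*(a) There is $n_0$ with the following property. For each $\Lambda\ge1$ there are $C,\varepsilon_0>0$ such that*

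$$C^{-1}\Psi(\varepsilon,n)\le\mathcal S_\varepsilon(\mathcal M_n)\le C\,\Psi(\varepsilon,n)$$

*whenever $\varepsilon\le\varepsilon_0$, $n_0\le n\le\infty$ and $\widetilde\Psi(\varepsilon,n)\le\Lambda\Psi(\varepsilon,n)$. The same constants serve all rotations of $K$.*

*(b) If $K$ is rotated by a uniformly random orthogonal matrix, then $\Psi$ is unchanged and $\mathbb E\widetilde\Psi\le C_0\Psi$, with $C_0$ independent of $\varepsilon$ and $n$. Hence, for each such $(\varepsilon,n)$, the bounds in (a) hold outside a fraction $C_0/\Lambda$ of orientations.*

The function $\Psi$ is nondecreasing in $n$. Scales below $\sqrt\varepsilon$ contribute at most $\varepsilon$ to $h$, so $\Psi(\varepsilon,n)\asymp\Psi(\varepsilon,\infty)$ for $n\ge\varepsilon^{-1/2}$.

This is consistent with the falling branch in [6, Corollary 5.1]. There, new features shrink the residual of a model that is still misspecified. Theorem 5.1 describes what happens after that effect is exhausted.

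**Proposition 5.2.** *For every norm and all small $\varepsilon$,*

$$c\,\varepsilon^2\le\Psi(\varepsilon,n)\le C\min\{n\varepsilon^2,\varepsilon^{5/3}\}.$$

*If $\nabla\Phi\in H^1_{\rm loc}(\mathbb R^m)$, then $\Psi(\varepsilon,\infty)=O(\varepsilon^2)$. Otherwise $\Psi(\varepsilon,\infty)/\varepsilon^2\to\infty$.*

**Remark 1.** For $n=\infty$, our proofs compare the optimizer only with smooth predictors. Also, $R_\varepsilon$ is Lipschitz in the uniform norm. The infinite-capacity conclusions therefore hold for any increasing family of neural networks that is uniformly dense in the continuous predictors, provided its size grows fast enough as $\varepsilon\to0$.

### 5.2 Case studies

For common norms, general position follows from a transversality condition, with no random rotation. We consider two families.

- **Polytopes**, including $\ell_1$ and $\ell_\infty$. Set $q=b=1$, and let $\Pi_j$ be the projections onto the edge directions of $K$.
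- **Block norms** $\|z\|=(\sum_j|\Pi_jz|^p)^{1/p}$, with $1<p\le\infty$. Here the $\Pi_j$ split the coordinates into at least two blocks of size $b$. Set $q=\min\{p/(p-1),2\}$. The case $b=1$ is $\ell_p$.

**Corollary 5.3.** *Assume (A1)–(A3), $m\ge3$ and $u>1$. Suppose $0$ is a regular value of each $\Pi_j\nabla f_0$. Put $k=\min\{n,\varepsilon^{-1/(4-q)}\}$. Uniformly over small $\varepsilon$ and $n_0\le n\le\infty$,*

$$\mathcal S_\varepsilon(\mathcal M_n)\asymp
\begin{cases}
\varepsilon^2k^{4-2q-b},&2q+b<4,\\
\varepsilon^2\log(1+k),&2q+b=4,\\
\varepsilon^2,&2q+b>4.
\end{cases}$$

The regular-value condition holds for almost every trigonometric polynomial of a given positive degree, again by Sard's theorem.

For $\ell_\infty$ attacks, the cost grows linearly in $n$ until $n\asymp\varepsilon^{-1/3}$. For $\ell_p$ attacks, it stays quadratic at all capacities exactly when $1<p<3$. It also stays quadratic when every block of three coordinates, such as the color channels of a pixel, moves in its own Euclidean ball.

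## 6 Further Extensions: Wasserstein Order One

When $u=1$, the adversary can spend its whole budget near the steepest point of the loss. The cost then depends on the dimension, and the norm affects only the constants.

We replace (A1)–(A3) by the following assumption.

**(B)** There are finitely many labels, each with a positive continuous joint density. The Bayes predictor is smooth with values in the interior of $\Theta$. The slope $\varphi(\nabla_x l(f_0(x),y))$ attains its maximum $L>0$ at a unique pair $(x_*,y_*)$. For $y=y_*$, it is at most $L-c\operatorname{dist}(x,x_*)^2$.

**Theorem 6.1.** *Assume (B) and $u=1$. For every attack norm, uniformly over small $\varepsilon$ and $1\le n\le\infty$,*

$$\mathcal S_\varepsilon(\mathcal M_n)\asymp\min\big\{n^{m+2}\varepsilon^2,\ \varepsilon^{(m+6)/(m+4)}\big\}.$$

Deng et al. [6] allow the optimizer to move at a rate $\varepsilon^\alpha$ with $\alpha\ne1$. For unrestricted models, measured in $L^2$, Theorem 6.1 gives $\alpha=(m+6)/(2m+8)$.

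## 7 Conclusions and Future Work

In every regime above, capacity beyond the Bayes predictor raises the order of the adversarial cost or leaves it unchanged. For $u>1$, the growth and the saturation level are determined by the instability of the best attack. For $u=1$, they are determined by the dimension.

The results concern population risks and smooth periodic data with bounded labels. The constants may depend on the dimension. Two questions seem most useful to pursue. The first is to find the corresponding law when capacity is measured by network width, since a network can place its resolution adaptively. The second is whether randomized smoothing at noise level $\sigma$ has the same effect as setting $n=1/\sigma$.

# Appendix

## A Omitted Proofs

For a predictor $f$, write $v=f-f_0$ and $\psi(x,y)=l(f(x),y)-l(f_0(x),y)$. Define its gain in robustness by

$$A_\varepsilon(f)=[R_\varepsilon(f_0)-R_0(f_0)]-[R_\varepsilon(f)-R_0(f)].$$

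Then

$$R_\varepsilon(f_0)-R_\varepsilon(f)=A_\varepsilon(f)-S(f). \tag{2}$$

Since $\mathbb E[l_t(f_0(x),y)\mid x]=0$, the integrand of $S(f)$ with respect to $dx$ is comparable to $v^2$ and equals $\frac12Hv^2+O(|v|^3)$. In particular,

$$S(f)\asymp\|v\|_2^2. \tag{3}$$

Until Section A.6 we assume $u>1$. Constants do not depend on $\varepsilon$, $n$ or $f$. In the proof of Theorem 5.1, constants and error terms are also uniform over rotations of $K$.

### A.1 Basic expansions

The conjugate of $\Phi$ is $\Phi^*(z)=\|z\|^u/u$, or the convex indicator of $K$ when $u=\infty$. Attacks are characterized by $\mathbb E\Phi^*(z)\le1/u$. Put

$$w(x)=\int\eta\zeta\rho\,d\nu,\qquad \mathcal J(f)=\int w\,\Phi(\nabla f),$$

$$\Gamma(\xi)=\int w\,[\Phi(\nabla f_0)+\Phi^*(\xi)-\xi\cdot\nabla f_0]\ge0.$$

By (A1) and (A2), $w$ is positive and Lipschitz, and $\zeta$ and $\nabla_x\zeta$ are bounded. Homogeneity gives

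$$\mathcal J(f_0)=\lambda/\tau,\qquad \mathbb E\Phi^*(z_0)=1/u,\qquad \mathbb E[\eta z_0\cdot\nabla f_0]=\lambda.$$

It also gives

$$\sup_z\{\eta z\cdot g-\lambda\Phi^*(z)\}=\eta\zeta\,\Phi(g), \tag{4}$$

with maximizers $\zeta\,\partial\Phi(g)$. For smooth $p$, set

$$G_p(z)=\eta z\cdot\nabla p+\tfrac12\eta\,z^T\nabla^2f_0\,z+\tfrac12l_{tt}(f_0,y)(p+z\cdot\nabla f_0)^2.$$

**Lemma A.1.**

*(a) For fixed smooth $p$,*

$$R_\varepsilon(f_0+\varepsilon p)=R_0(f_0)+\varepsilon\lambda+\varepsilon^2\mathbb EG_p(z_0)+o(\varepsilon^2).$$

*Consequently,*

$$R_\varepsilon(f_0)-R_\varepsilon(f_0+\varepsilon p)=\varepsilon^2\Big(\kappa(p)-\frac12\int Hp^2\Big)+o(\varepsilon^2). \tag{5}$$

*(b) If $\|v\|_{C^2}\le1$, then $A_\varepsilon(f)\ge\varepsilon[\mathcal J(f_0)-\mathcal J(f)]-C(\varepsilon\|v\|_2+\varepsilon^2)$.*

*(c) Let $\xi=\xi_\varepsilon$ be uniformly bounded fields with $\Gamma(\xi)<\infty$ and $\xi\to\xi_0$ in $L^1$. There are numbers $N\to1$ such that $z=\zeta\xi/N$ is an attack and, for every predictor,*

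$$A_\varepsilon(f)\le2\varepsilon\Gamma(\xi)-\mathbb E[\psi(x+\varepsilon z,y)-\psi(x,y)]+o(\varepsilon^2).$$

*Proof.* We use the weak duality bound (see [10])

$$R_\varepsilon(f)\le\frac{\varepsilon\lambda}u+\mathbb E\sup_z\{l(f(x+\varepsilon z),y)-\varepsilon\lambda\Phi^*(z)\}, \tag{6}$$

which follows directly from the attack constraint. Since $\Phi^*$ is superlinear, the supremum can be restricted to $|z|\le C$ when $f$ has bounded Lipschitz constant.

(a) For bounded $z$ and $f=f_0+\varepsilon p$,

$$l(f(x+\varepsilon z),y)=l(f_0,y)+\varepsilon\eta(p+z\cdot\nabla f_0)+\varepsilon^2G_p(z)+O(\varepsilon^3).$$

We have $\mathbb E\eta p=0$, so the attack $z_0$ gives the lower bound. By (4) and (6), the coefficient of $\varepsilon^2$ in the upper bound is

$$\mathbb E\max_{|z|\le C}\Big\{G_p(z)+\varepsilon^{-1}\big[\eta z\cdot\nabla f_0-\lambda\Phi^*(z)-\eta\zeta\Phi(\nabla f_0)\big]\Big\}.$$

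The bracket is nonpositive and almost surely vanishes only at $z_0$. The expression therefore decreases to $\mathbb EG_p(z_0)$ as $\varepsilon\downarrow0$. Both the expression and its limit are continuous in the rotation of $K$, by dominated convergence and (A3). Dini's theorem makes the convergence uniform. Subtracting from the case $p=0$ gives (5).

(b) Taylor's formula, (4) and (6) give

$$R_\varepsilon(f)-R_0(f)\le\varepsilon\lambda/u+\varepsilon\mathcal J(f)+C(\varepsilon\|v\|_1+\varepsilon^2).$$

By (a), $R_\varepsilon(f_0)-R_0(f_0)\ge\varepsilon\lambda/u+\varepsilon\mathcal J(f_0)-C\varepsilon^2$. Subtract the two.

(c) Take $N=1$ if $u=\infty$, and otherwise take $N^u=\mathbb E\|\zeta\xi\|^u=(u/\lambda)\int w\Phi^*(\xi)$. Then $N\to1$ and $z\to z_0$ in $L^1$. Young's inequality gives

$$\mathbb E[\eta z\cdot\nabla f_0]=\frac{\lambda/\tau+\lambda N^u/u-\Gamma(\xi)}N\ge\lambda-\frac{\Gamma(\xi)}N,$$

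where $N^u/u$ is read as $0$ if $u=\infty$. By (a), it follows that

$$R_\varepsilon(f_0)-\mathbb E\,l(f_0(x+\varepsilon z),y)\le2\varepsilon\Gamma(\xi)+o(\varepsilon^2).$$

Now use $R_\varepsilon(f)\ge\mathbb E\,l(f(x+\varepsilon z),y)$. ∎

The next lemma handles predictors with no regularity.

**Lemma A.2.** *In Lemma A.1(c), suppose $\xi$ is $C^1$ and $\varepsilon\|\nabla\xi\|_\infty\to0$. For small $\varepsilon$ and every predictor,*

$$\big|\mathbb E[\psi(x+\varepsilon z,y)-\psi(x,y)]\big|\le C\varepsilon(1+\|\nabla\xi\|_2)\|v\|_2.$$

*Proof.* For each $e$, the map $T(x)=x+\varepsilon z(x,e)$ is a diffeomorphism of the torus, with Jacobian $1+O(\varepsilon(1+|\nabla\xi|))$. Write $\psi(x,y)=v(x)a(x,y)$, where

$$a(x,y)=\int_0^1l_t(f_0(x)+tv(x),y)\,dt.$$

The function $a$ and its first two $y$-derivatives are bounded. Substituting $x\mapsto Tx$ in $\mathbb E\psi(x,y)$ gives

$$\mathbb E[\psi(Tx,y)-\psi(x,y)]=\varepsilon\iint v(Tx)\,k_\varepsilon(x,e)\,dx\,d\nu, \tag{7}$$

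where

$$\varepsilon k_\varepsilon=a(Tx,Y(x,e))\rho(x,e)-a(Tx,Y(Tx,e))\rho(Tx,e)\det\nabla T.$$

Thus $|k_\varepsilon|\le C(1+|\nabla\xi|)$, and Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Theorem 4.1

(a) The functions $p\mapsto\varepsilon^{-2}[R_\varepsilon(f_0+\varepsilon p)-R_\varepsilon(f_0)]$ are convex, and their domains exhaust $V$. By (5), they converge pointwise, hence locally uniformly, to a strictly convex quadratic. Their near-minimizers therefore converge to its minimizer $\mathcal I(V)$. This also gives the limit of the cost. The last identity holds because $\int H\,\mathcal I(V)p=\kappa(p)=\int H\,\mathcal I(V')p$ for all $p\in V$.

(b) Integrate by parts in the definition of $\kappa$, using $\nabla\eta=l_{tt}\nabla f_0+l_{ty}\nabla Y$. This gives

$$\kappa=-\int k\,d\nu\in L^2,\qquad k=-\eta\operatorname{div}(\rho z_0)-\rho\,l_{ty}\,z_0\cdot\nabla Y.$$

We will use the following fact here and later. If $\xi\in\partial\Phi(g)$ and $\xi'\in\partial\Phi(g')$, then

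$$\Phi(g)+\Phi^*(\xi')-\xi'\cdot g=\Phi(g)-\Phi(g')-\xi'\cdot(g-g')\le|\xi-\xi'|\,|g-g'|. \tag{8}$$

The left side is convex in $\xi'$.

Let $\xi$ be the mollification of $\xi_0$ at scale $\varepsilon^{2/3}$. By (8) and Jensen's inequality, $\Gamma(\xi)\le C\varepsilon^{4/3}\|\nabla\xi_0\|_1$. Also $\xi\to\xi_0$ in $H^1$ and $\varepsilon\|\nabla\xi\|_\infty\to0$. Lemmas A.1(c) and A.2 give $A_\varepsilon(f)\le C\varepsilon\|v\|_2+o(\varepsilon^2)$. By (2) and (3), the functions $p_\varepsilon=(f_\varepsilon-f_0)/\varepsilon$ are bounded in $L^2$.

In (7) with $f=f_\varepsilon$, we now have $v\circ T\to0$ in measure. Expanding the definition of $k_\varepsilon$ shows that $k_\varepsilon\to k$ in measure. The convergence holds in $L^2$, because $(1+|\nabla\xi|)^2$ is uniformly integrable. Approximating $k$ in $L^2$ by bounded functions that are uniformly Lipschitz in $x$ gives $\iint(v\circ T-v)k=o(\|v\|_2)$. Hence

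$$\varepsilon^{-2}A_\varepsilon(f_\varepsilon)\le\int\kappa p_\varepsilon+o(1).$$

Apply (5) to fixed trigonometric polynomials, which are dense in $L^2$. With (2), this yields

$$\frac12\int\frac{\kappa^2}H-o(1)\le\int\kappa p_\varepsilon-\frac{S(f_\varepsilon)}{\varepsilon^2}.$$

The set $E=\{|f_\varepsilon-f_0|>\sqrt\varepsilon\}$ has measure $O(\varepsilon)$. Completing the square outside $E$ bounds the right side by

$$\frac12\int\frac{\kappa^2}H-\frac12\int_{E^c}H\Big(p_\varepsilon-\frac\kappa H\Big)^2-c\int_Ep_\varepsilon^2+o(1).$$

Both subtracted integrals must tend to zero, which proves both limits. ∎

### A.3 Properties of $h$

Write $h=h_{\varepsilon,n}$ and $r=\sqrt h+1/n$. Let $B_t$ be the Euclidean ball of radius $t$ about the origin. Gradients and radii below range over fixed bounded sets, on which $\omega$ is bounded. Enlarging the range $s\le1$ to $s\le C$ in the definition of $h$ therefore changes it by at most a constant factor.

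**Lemma A.3.**

1. *$\varepsilon\le h\le C\min\{n\varepsilon,\varepsilon^{2/3}\}$.*
2. *If $s\ge r(g)$, then $\varepsilon\omega(g,s)\le Cs\,h(g)$.*
3. *If $|g-g'|\le A\max\{r(g),r(g')\}$, then $h(g)\asymp_A h(g')$.*
4. *$h(tg)\asymp h(g)$ for $t$ in a compact subset of $(0,\infty)$. Also $h(t\theta)\le Ch(\theta)/t$ for $|\theta|=1$ and $0<t\le1$.*
5. *$h_{\varepsilon/M,n}\le CM^{-2/3}h_{\varepsilon,n}$ for $M\ge1$.*
6. *There is a smooth $\tilde h\asymp h$ with $|\nabla\tilde h|\le Ch/r$ and $|\nabla^2\tilde h|\le Ch/r^2\le C$.*

*Proof.* (1) This follows from $\omega\le C$.

(2) For $r(g)\le s\le1$, we have $s^2\ge h>\min\{s^2,\varepsilon\omega/s\}$, so the minimum is its second entry. For $s>1$, use $h\ge\varepsilon$.

(3) Assume $h(g)\ge h(g')$. We may also assume $h(g)>2\varepsilon$. Choose an admissible $s$ with $\min\{s^2,\varepsilon\omega(g,s)/s\}\ge h(g)/2$. Then $s\ge r(g)/3$, so $s'=s+|g-g'|$ is at most $(1+3A)s$. Since $\omega(g',s')\ge\omega(g,s)$, the scale $s'$ gives $h(g')\ge c_Ah(g)$.

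(4) Homogeneity gives $\omega(tg,s)=t^{\tau-1}\omega(g,s/t)$. For the first claim, compare the scale $s$ at $tg$ with the scale $s\max\{1,1/t\}$ at $g$, and then exchange roles. The same comparison proves the second claim for scales $s\le t$. Larger scales contribute at most $C\varepsilon/t$.

(5) With $s'=M^{1/3}s$, monotonicity of $\omega$ gives

$$\min\Big\{s^2,\frac{\varepsilon\omega(g,s)}{Ms}\Big\}\le M^{-2/3}\min\Big\{s'^2,\frac{\varepsilon\omega(g,s')}{s'}\Big\}.$$

This suffices when $s'\le1$. When $s'>1$, the left side is at most $C\varepsilon M^{-2/3}$.

(6) Let $\vartheta$ be a standard mollifier supported in the unit ball. Integrating over a sufficiently large fixed ball, set

$$\tilde h(g)=\int h(g')\,r(g')^{-m}\,\vartheta\Big(\frac{g-g'}{r(g')}\Big)dg'.$$

By (3), $h(g')\asymp h(g)$ and $r(g')\asymp r(g)$ on the support of the integrand and on $B(g,r(g))$. This gives $\tilde h\asymp h$. Differentiating under the integral gives the remaining bounds. ∎

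By part 4, $\int_{B_t}h^2\asymp\Psi$ for every fixed $t>0$.

**Lemma A.4 (a stable attack).** *There is a smooth field $\Xi$ such that, almost everywhere,*

$$\varepsilon|\nabla\Xi|\le Ch,\qquad |\Xi-\nabla\Phi|\le\omega(g,Cr)\le\frac{Chr}\varepsilon,\qquad \Phi(g)+\Phi^*(\Xi)-\Xi\cdot g\le\frac{Chr^2}\varepsilon.$$

*Proof.* Let $\tilde r=C_1(\tilde h+n^{-2})^{1/2}$, with $C_1$ large enough that $r\le\tilde r\le Cr$. By Lemma A.3(6), $|\nabla\tilde r|\le C$. Define

$$\Xi(g)=\int\nabla\Phi(g')\,\tilde r(g)^{-m}\,\vartheta\Big(\frac{g-g'}{\tilde r(g)}\Big)dg'.$$

The $g$-derivative of the kernel has integral zero and $L^1$ norm at most $C/\tilde r$. Hence $|\nabla\Xi|\le C\omega(g,\tilde r)/\tilde r$.

Since $\Xi(g)$ is an average of gradients over $B(g,\tilde r)$, it lies within $\omega(g,\tilde r)$ of $\nabla\Phi(g)$. By (8), the last quantity in the lemma is at most $\tilde r\,\omega(g,\tilde r)$. Apply Lemma A.3(2) to each of these bounds. ∎

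Let $\mu=\Delta\Phi$. By convexity, it is a nonnegative, locally finite measure.

**Lemma A.5.** *For fixed $0<\varrho\le1$,*

$$\Psi\le C\varepsilon^2+C\varepsilon\int_{B_{2\varrho}}h\,d\mu.$$

*Proof.* We first show that

$$\mu(B(g,3s))\ge c\,s^{m-1}\omega(g,s). \tag{9}$$

By translation and scaling, it suffices to prove this for an arbitrary convex $\Phi$ with $g=0$ and $s=1$. Convexity gives $|\nabla^2\Phi|\le C\mu$ as measures. Two applications of Poincaré's inequality produce an affine function $a$ with $\|\Phi-a\|_{L^1(B_3)}\le C\mu(B_3)$. The Lipschitz constant of a convex function on $B_{3/2}$ is at most a dimensional constant times its $L^1(B_3)$ norm [7, §6.3]. Applying this to $\Phi-a$ proves (9).

Now let $t\ge C_2\varepsilon$, with $C_2$ large, and let $g\in B_\varrho$ satisfy $h(g)>t$. There is an admissible $s$ with

$$s^2>t/2,\qquad \varepsilon\omega(g,s)>ts/2.$$

The second inequality forces $s\le\varrho/4$. The ball $D=B(g,3s)$ lies in $B_{2\varrho}$, and (9) gives $\varepsilon\mu(D)\ge ct|D|$. At every point of $D$, the scale $4s$ shows that $h>t/8$.

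Vitali's covering lemma now gives

$$t\,\big|\{h>t\}\cap B_\varrho\big|\le C\varepsilon\,\mu\big(\{h>t/8\}\cap B_{2\varrho}\big).$$

Integrate over $t\ge C_2\varepsilon$. Smaller values of $t$ contribute $O(\varepsilon^2)$ to $\int_{B_\varrho}h^2$. ∎

### A.4 Proof of Theorem 5.1

We construct a predictor that lowers the robust risk by $c\Psi$. We then show that such an improvement requires a displacement of order $\sqrt\Psi$.

**Lemma A.6.** *For $n\ge n_0$ and small $\varepsilon$, some smooth $f\in\mathcal M_n$ satisfies $R_\varepsilon(f_0)-R_\varepsilon(f)\ge c\Psi$.*

*Proof.* Choose an open ball $U$ about a minimum of $f_0$ on which $\nabla^2f_0\succeq cI$. The gradient is a diffeomorphism from $U$ onto its image. Denote its inverse by $X$, and choose $\varrho\le1$ with $\overline{B_{4\varrho}}\subset\nabla f_0(U)$.

*Step 1: a nonnegative bump lowers $\mathcal J$.* We claim that if $p\in C_c^\infty(U)$ is nonnegative with small $C^2$ norm, then

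$$\mathcal J(f_0)-\mathcal J(f_0+p)\ge c\int p(X(g))\,d\mu(g)-C\|p\|_1. \tag{10}$$

We may mollify $\Phi$ and pass to the limit, since the constants below use only its local Lipschitz bound.

The function $f_1=f_0+p$ is uniformly convex on $U$. Convexity of $\Phi$ and integration by parts give

$$\mathcal J(f_0)-\mathcal J(f_1)\ge\int p\operatorname{div}\big(w\nabla\Phi(\nabla f_1)\big)\ge c\int p\,(\Delta\Phi)(\nabla f_1)-C\|p\|_1.$$

The map $\nabla f_1\circ X$ extends continuously to $\mathbb R^m$ by the identity and agrees with the identity outside a compact set. It is therefore onto. So each $g\in\nabla f_0(U)$ equals $\nabla f_1(x')$ for some $x'\in U$.

Uniform convexity gives $|X(g)-x'|\le C|\nabla p(x')|$. Since $p\ge0$, Glaeser's inequality gives $|\nabla p|^2\le2\|\nabla^2p\|_\infty\,p$. By Taylor's formula,

$$p(X(g))\le p(x')+C|\nabla p(x')|^2\le Cp(x').$$

The change of variables $g=\nabla f_1(x')$ proves (10).

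*Step 2: a bump inside the model.* Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $X(B_{3\varrho})$. For a small constant $\gamma>0$, put

$$v_1=\gamma\chi\,\tilde h(\nabla f_0),\qquad v=F_n*v_1.$$

Here $F_n$ is the product Fejér kernel of degree $n$ [15]. For $n=\infty$, take $v=v_1$.

The kernel is a probability density, so Lemma A.3 gives

$$0\le v\le C\varepsilon^{2/3},\qquad \|v\|_{C^2}\le C\gamma,\qquad \|v\|_2\le\|v_1\|_2\le C\gamma\sqrt\Psi.$$

Thus $f=f_0+v$ belongs to $\mathcal M_n$. For any fixed $c'>0$, the mass of $F_n$ within distance $c'/n$ of the origin is bounded below. By Lemma A.3(3),

$$v(X(g))\ge c\gamma h(g)\qquad\text{for }g\in B_{2\varrho}.$$

Take a second cutoff $\chi_1\in C_c^\infty(U)$, with values in $[0,1]$ and equal to one near the support of $\chi$. The one-dimensional Fejér kernel is $O(1/n)$ away from zero. Its derivative is bounded there and has $L^1$ norm $O(n)$ on the whole circle. Hence $\nabla F_n$ has bounded $L^1$ norm outside any fixed neighborhood of zero, and

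$$\|\nabla((1-\chi_1)v)\|_1\le C\|v_1\|_1.$$

Since $\Phi$ is locally Lipschitz, replacing $v$ by $\chi_1v$ changes $\mathcal J$ by at most $C\|v_1\|_1$. Applying (10) to $p=\chi_1v$ gives

$$\mathcal J(f_0)-\mathcal J(f)\ge c\gamma\int_{B_{2\varrho}}h\,d\mu-C\gamma\sqrt\Psi.$$

By Lemmas A.1(b) and A.5, together with (2) and (3),

$$R_\varepsilon(f_0)-R_\varepsilon(f)\ge c\gamma\Psi-C\gamma^2\Psi-C\varepsilon^2.$$

Fix $\gamma$ small. This proves the lemma whenever $\Psi/\varepsilon^2$ exceeds a large constant.

*Step 3: the case $\Psi=O(\varepsilon^2)$.* For $p=\exp(-tf_0)$,

$$\kappa(p)=\mathbb E\big[(t\eta-l_{tt})\,\zeta\,\varphi(\nabla f_0)^\tau p\big]\ge\int(tw-C)\,\varphi(\nabla f_0)^\tau p.$$

For large fixed $t$, this is bounded below by a positive constant, uniformly over rotations. Approximate $p$ in $C^1$ by a trigonometric polynomial, and let $n_0$ be its degree. Applying (5) to a small fixed multiple of this polynomial lowers the robust risk by $c\varepsilon^2$. ∎

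**Lemma A.7.** *Fix $M\ge1$. Uniformly over $n$ and $f\in\mathcal M_n$,*

$$A_\varepsilon(f)\le CM^{-1/3}\widetilde\Psi+CM^{1/3}\widetilde\Psi^{1/2}\|v\|_2+o(\varepsilon^2+\|v\|_2^2),$$

*where $\widetilde\Psi=\widetilde\Psi(\varepsilon,n)$ and $C$ does not depend on $M$.*

*Proof.* Let $\varepsilon'=\varepsilon/M$. Put $n'=n$ if $n\le\varepsilon^{-1/2}$, and $n'=\infty$ otherwise. Take $\Xi$ from Lemma A.4 for the pair $(\varepsilon',n')$, and set

$$\bar\xi=\Xi(\nabla f_0),\qquad h'=h_{\varepsilon',n'}(\nabla f_0).$$

Since $h_{\varepsilon,n'}\le2h_{\varepsilon,n}$, Lemma A.3(5) gives

$$\|h'\|_2^2\le CM^{-4/3}\widetilde\Psi. \tag{11}$$

Define $\xi=\bar\xi$ where $h'\ge(n')^{-2}$, and $\xi=\xi_0$ elsewhere. Lemma A.4 gives

$$\varepsilon'\Gamma(\xi)\le C\|h'\|_2^2,\qquad \varepsilon'(1+|\nabla\bar\xi|)\le Ch',\qquad \varepsilon'|\xi-\bar\xi|\le Ch'/n'. \tag{12}$$

It also gives $|\xi-\xi_0|\le\omega(\nabla f_0,C\varepsilon^{1/3})$. This tends to zero in $L^1$, uniformly over rotations, because $\omega(g,s)\to0$ for almost every $g$ and $\nabla f_0$ has an absolutely continuous law.

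Lemma A.1(c) therefore applies, with $\varepsilon\Gamma(\xi)\le CM^{-1/3}\widetilde\Psi$. By (11), it remains to prove

$$\big|\mathbb E[\psi(x+\varepsilon z,y)-\psi(x,y)]\big|\le CM\|h'\|_2\|v\|_2+o(\|v\|_2^2). \tag{13}$$

If $n'=\infty$, then $\xi=\bar\xi$ and $\varepsilon\|\nabla\xi\|_\infty\le CM\varepsilon^{2/3}\to0$. In this case (13) follows from Lemma A.2 and (12).

Otherwise $v\in\mathcal T_n$ with $n\le\varepsilon^{-1/2}$. We have

$$\nabla_x\psi=\eta\nabla v+O\big(|v|(1+|\nabla v|)\big),\qquad
|\nabla_x^2\psi|\le C\big(|v|+|\nabla v|+|\nabla v|^2+|\nabla^2v|\big).$$

Bernstein's inequalities give $\|\nabla v\|_\infty\le Cn$ and $\|\partial^\alpha v\|_2\le(2\pi n)^{|\alpha|}\|v\|_2$. Since $n\varepsilon\le1$, summing the Taylor series shows that every $p\in\mathcal T_n$ satisfies

$$\Big\|\sup_{|a|\le C\varepsilon}|p(\cdot+a)|\Big\|_2\le C\|p\|_2.$$

Taylor's formula now gives

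$$\mathbb E[\psi(x+\varepsilon z,y)-\psi(x,y)]=\frac\varepsilon N\int w\,\xi\cdot\nabla v+O\big(\varepsilon\|v\|_2+\varepsilon n\|v\|_2^2+\varepsilon^2n^2\|v\|_2\big).$$

The error is $O(\varepsilon\|v\|_2+\sqrt\varepsilon\|v\|_2^2)$, and $\varepsilon\le M\|h'\|_2$. In the main term, integrate the part containing $\bar\xi$ by parts and use Bernstein's inequality on the rest:

$$\Big|\int w\,\xi\cdot\nabla v\Big|\le C\big(1+\|\nabla\bar\xi\|_2+n\|\xi-\bar\xi\|_2\big)\|v\|_2\le\frac C{\varepsilon'}\|h'\|_2\|v\|_2.$$

This proves (13). ∎

**Proof of Theorem 5.1.** (a) Let $f$ be a robust optimizer. Since $\delta(\varepsilon)=o(\Psi)$, Lemma A.6 and (2) give

$$c\Psi+S(f)\le A_\varepsilon(f).$$

Lemma A.7 with $M=1$, together with (3), gives $\|v\|_2^2\le C\Lambda\Psi$. This is the upper bound.

For any fixed $M$, the same lemma then gives

$$c\Psi\le CM^{-1/3}\Lambda\Psi+CM^{1/3}\sqrt{\Lambda\Psi}\,\|v\|_2+o(\Psi).$$

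Choose $M^{1/3}$ to be a large multiple of $\Lambda$. For small $\varepsilon$ we obtain $\|v\|_2^2\ge c\Lambda^{-3}\Psi$, and (3) gives the lower bound.

(b) Rotating $K$ rotates $h$, so $\Psi$ is unchanged. Let $a(t)$ be the average of $h^2$ over the sphere of radius $t$. Then

$$\mathbb E\widetilde\Psi=\int_{\mathbb T^m}a(|\nabla f_0|)\,dx.$$

The gradient is a diffeomorphism near each of the finitely many critical points, so small neighborhoods of them contribute at most $C\Psi$. Elsewhere $|\nabla f_0|$ lies in a compact subset of $(0,\infty)$, where $a\le C\Psi$ by Lemma A.3(4). Markov's inequality gives the last assertion. ∎

### A.5 Proofs of Proposition 5.2 and Corollary 5.3

**Proposition 5.2.** The displayed bounds follow from Lemmas A.3(1) and A.5.

If $\nabla\Phi\in H^1_{\rm loc}$, then $\mu\in L^2_{\rm loc}$. Lemma A.5 gives $\Psi\le C\varepsilon^2+C\varepsilon\sqrt\Psi$, so $\Psi=O(\varepsilon^2)$.

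Conversely, suppose $\Psi(\varepsilon,\infty)=O(\varepsilon^2)$ along a sequence tending to zero. The fields of Lemma A.4 are then bounded in $H^1(B_1)$ and converge almost everywhere to $\nabla\Phi$. Hence $\nabla\Phi\in H^1(B_1)$, and homogeneity extends this to every ball. ∎

**Corollary 5.3.** For a block norm, let $Z=\bigcup_j\ker\Pi_j$. For a polytope, let $Z$ be the set where $\varphi$ is not differentiable. In that case $Z$ is a finite union of $(m-1)$-dimensional polyhedral cones, each contained in some $\ker\Pi_j$.

Let $|\theta|=1$, $d=\operatorname{dist}(\theta,Z)$ and $s\le1/2$. Then

$$\omega(\theta,s)\le Cs(s+d)^{q-2},\qquad\text{and}\qquad \omega(\theta,s)\ge cs^{q-1}\ \text{ if }q<2\text{ and }s>d. \tag{14}$$

For a polytope, this holds because $\nabla\Phi$ is piecewise smooth near the sphere, with jumps bounded below across $Z$. For a block norm with $q<2$, it follows from

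$$\Pi_j\nabla\Phi(g)=\varphi(g)^{\tau-q}|\Pi_jg|^{q-2}\,\Pi_jg.$$

When $q=2$, $\nabla\Phi$ is Lipschitz near the sphere.

We claim that

$$h(\theta)\asymp\varepsilon(d+1/k)^{q-2}. \tag{15}$$

This is immediate for $q=2$, so let $q<2$. For the upper bound, (14) handles scales $s\ge1/k$. A smaller scale is admissible only if $k^{-2}=\varepsilon k^{2-q}$. It then contributes at most $C\varepsilon\min\{k^{2-q},d^{q-2}\}$, as required. For the lower bound, take $s=d+1/k$, which satisfies $s^2\ge\varepsilon s^{q-2}$. If this $s$ exceeds $1/2$, use $h\ge\varepsilon$ instead.

Since $m\ge3$, Lemma A.3(4) and polar coordinates give

$$\Psi\asymp\int_{S^{m-1}}h^2\asymp\varepsilon^2\int_0^1(t+1/k)^{2q-4}\,t^{b-1}\,dt. \tag{16}$$

Neighborhoods of the critical points contribute at most $C\Psi$ to $\widetilde\Psi$, as before. Elsewhere, (15) gives

$$h(\nabla f_0)^2\le C\varepsilon^2\sum_j\big(|\Pi_j\nabla f_0|+1/k\big)^{2q-4}.$$

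By the regular-value condition, each $\Pi_j\nabla f_0$ has a bounded density near zero. The integral of the right side is therefore at most a constant times (16). Thus $\widetilde\Psi\le C\Psi$ uniformly, and Theorem 5.1(a) applies. Evaluating (16) gives the three cases. ∎

### A.6 Proof of Theorem 6.1

Let $W(b)=R_b(f_0)-R_0(f_0)$. Mixing attacks shows that $W$ is concave, and clearly $W(b)\le Lb$. Put

$$k=\min\{n,\lfloor\varepsilon^{-1/(m+4)}\rfloor\},\qquad D=\varepsilon^2k^{m+2}.$$

We must show that $S(f_\varepsilon)\asymp D$.

*Step 1: upper bounds on the gain.* Choose $z_*\in K$ with $z_*\cdot\nabla_xl(f_0(x_*),y_*)=L$. The function $z_*\cdot\nabla_xl(f_0(x),y_*)$ is $C^2$ and is maximal at $x_*$. It is therefore at least $L-Cs^2$ within distance $O(s)$ of $x_*$.

Let $s$ be small and $b\le cs^{m+1}$. The adversary can select mass $b/s$, spread uniformly over $B(x_*,s)\times\{y_*\}$, and translate it by $sz_*$. For every predictor, this attack and Cauchy–Schwarz give

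$$R_b(f)-R_0(f)\ge b(L-Cs^2)-Cb\,s^{-1-m/2}\|v\|_2. \tag{17}$$

Hence, whenever $\varepsilon\le cs^{m+1}$,

$$A_\varepsilon(f)\le C\varepsilon s^2+C\varepsilon s^{-1-m/2}\|v\|_2. \tag{18}$$

For $v\in\mathcal T_n$, Cauchy–Schwarz on the Fourier coefficients also gives

$$A_\varepsilon(f)\le C\varepsilon\|\nabla_x\psi\|_\infty\le C\varepsilon\|v\|_{C^1}\le C\varepsilon n^{1+m/2}\|v\|_2. \tag{19}$$

Taking $f=f_0$ in (17) shows that $W(2\varepsilon)\ge2\varepsilon(L-C\varepsilon^{2/(m+1)})$. By concavity, for $0\le b\le\varepsilon$,

$$W(\varepsilon)-W(b)\ge(\varepsilon-b)\,\frac{W(2\varepsilon)-W(\varepsilon)}\varepsilon\ge(\varepsilon-b)\big(L-C\varepsilon^{2/(m+1)}\big). \tag{20}$$

*Step 2: a predictor that improves the robust risk by $cD$.* Define

$$P_k(x)=c_k\sum_{j\in\mathbb Z^m,\ |j|_\infty\le k}j\sin(2\pi j\cdot x),$$

with $c_k\asymp k^{-m-2}$ chosen so that $\nabla P_k(0)=I$. Then

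$$P_k(0)=0,\qquad|\nabla P_k|\le C,\qquad|\nabla^2P_k|\le Ck,\qquad\|P_k\|_2^2\le Ck^{-m-2}.$$

We will choose a small constant $a>0$, and then a small constant $\gamma>0$. Set

$$\alpha=\frac{a^2}{k^2},\qquad t=\gamma\varepsilon k^{m+2}\le\frac\gamma{k^2},\qquad v(x)=-t\,\nabla f_0(x_*)\cdot P_k(x-x_*).$$

Then $f=f_0+v$ belongs to $\mathcal M_n$. We have $|\nabla_x\psi|\le Ct$ everywhere, and

$$\nabla_x\psi=-t\,\nabla_xl(f_0(x),y)+O\big(tk\operatorname{dist}(x,x_*)\big). \tag{21}$$

For a move from $x$ to $x+d$ with label $y$, let

$$\sigma_f=\frac{l(f(x+d),y)-l(f(x),y)}{\|d\|}.$$

Call the move *steep* if $\sigma_{f_0}\ge L-\alpha$.

For small $a$, assumption (B) forces a steep move to have label $y_*$. It also forces the mean of $\operatorname{dist}(\cdot,x_*)^2$ along the segment to be at most $C\alpha$. On any segment this mean is at least $c\min\{|d|,1\}^2$. So $|d|\le C\sqrt\alpha$, and the whole segment lies within $C\sqrt\alpha$ of $x_*$. Integrating (21) along it gives, for small $a$,

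$$\sigma_f\le(1-t)\sigma_{f_0}+Cta\le\sigma_{f_0}-tL/2.$$

For small $\gamma$, every other move satisfies

$$\sigma_f\le L-\alpha+Ct\le L-\alpha/2-tL/2,$$

and the last quantity is positive.

Consider any attack that spends budget $b\le\varepsilon$ on steep moves. It raises the risk of $f$ by at most

$$W(b)-\frac{tL}2b+\Big(L-\frac\alpha2-\frac{tL}2\Big)(\varepsilon-b)\le W(\varepsilon)-\frac{tL\varepsilon}2.$$

The inequality follows from (20), since $\alpha\ge a^2\varepsilon^{2/(m+4)}\gg\varepsilon^{2/(m+1)}$.

Thus $A_\varepsilon(f)\ge\gamma LD/2$, while $S(f)\le C\gamma^2D$. Fix $\gamma$ small. By (2) and $\delta(\varepsilon)=o(D)$, every robust optimizer satisfies

$$cD+S(f_\varepsilon)\le A_\varepsilon(f_\varepsilon). \tag{22}$$

*Step 3: conclusion.* Let $v=f_\varepsilon-f_0$. If $k=n$, then (19) gives $A_\varepsilon(f_\varepsilon)\le C\sqrt D\,\|v\|_2$.

If $k<n$, apply (18) with $s=\beta\varepsilon^{1/(m+4)}$. This is allowed for each fixed $\beta>0$ and small $\varepsilon$, and it gives

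$$A_\varepsilon(f_\varepsilon)\le C\beta^2D+C_\beta\sqrt D\,\|v\|_2.$$

Choose $\beta$ small. In both cases, (3) and (22) give

$$cD+c\|v\|_2^2\le C\sqrt D\,\|v\|_2.$$

Hence $\|v\|_2^2\asymp D$, and (3) completes the proof. ∎
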